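# Competing with the Optimal Nonlinear Filter using Kalman Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction in dynamic generalized linear models, where the optimal filter is in general infinite-dimensional and the Extended Kalman Filter (EKF) is its usual substitute. We introduce a Kalman recursion that takes back the precision contributed by an observation once the estimate has moved away from the point where that observation was linearized. Its expected cumulative squared Hellinger risk is at most a universal constant times one plus the cumulative excess risk of the optimal filter. This holds at every horizon and in every dimension, for general linear dynamics and adaptive regressors, without stability, excitation, boundedness or small-noise assumptions. The algorithm needs no tuning and has the cost of the EKF up to logarithmic factors. For logistic regression, the excess risk itself is optimal up to a factor $O(\ln n)$. We prove that a factor of order $\ln n/\ln\ln n$ is unavoidable with polylogarithmically many bits of memory, and that the EKF can lose a factor of order $n/\ln n$.

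## 1 Introduction

Many forecasting problems ask for the distribution of an observation $y_t$ given regressors $X_t\in\mathbb R^d$ whose effect changes over time. In a dynamic generalized linear model (West et al., 1985), this distribution depends on $\theta_t^TX_t$, and the hidden state $\theta_t$ follows linear Gaussian dynamics. The best forecast comes from the Bayes filter. For non-Gaussian observations its description typically grows with time, even when a closed form exists (Fasano et al., 2021). One therefore runs a Gaussian recursion such as the EKF (Fahrmeir, 1992). We ask how much accuracy a recursion of this cost has to give up.

The static case $\theta_t=\theta^*$ belongs to stochastic optimization. For i.i.d. data, de Vilmarest and Wintenberger (2020) bounded the cumulative excess risk of the EKF by separating a convergence phase from a local phase. Their logistic bound, for a truncated EKF, is of order $de^{D_X\|\theta^*\|}\ln n$ plus the cost of the first phase, where $D_X$ bounds the regressors. They closed by proposing a risk analysis in well-specified state-space models. Exact Bayesian prediction avoids the exponential factor at a much higher computational cost (Kakade and Ng, 2005; Foster et al., 2018; Di Gennaro et al., 2026). The second-order method of Jézéquel et al. (2020) makes that factor linear. Ohn (2026) transfers Bayesian rates to approximate posteriors that contract around a fixed target.

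With a moving state there may be no local phase, because the uncertainty need never become small enough to justify a linearization. Guarantees for Gaussian filters accordingly assume small noise, contraction or a nearly affine model (Picard, 1991; Reif et al., 1999; Karvonen et al., 2020; Del Moral and Gerber, 2026). Time-uniform bounds for particle filters rest on forgetting properties (Del Moral and Guionnet, 2001), and their cost is in general exponential in the dimension (Rebeschini and van Handel, 2015). Prediction from a finite window needs no mixing, but its guarantee is an additive error at each step (Sharan et al., 2018).

We compare a recursion directly with the optimal filter, model by model. The excess risk of the optimal filter equals the information that the data carry about the states. We design the recursion so that its errors force it to acquire information, and it cannot acquire more than the data contain.

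### 1.1 Contributions

Section 2 defines the Retracting Kalman Filter (RKF). Our central result, Theorem 1 in Section 3, bounds its cumulative squared Hellinger risk by $C(\mathcal R_n^*+1)$, where $\mathcal R_n^*$ is the optimal cumulative excess risk and $C$ is a numerical constant. We know of no earlier recursive filter with a guarantee of this kind. The theorem also allows misspecified state noise, at an explicit price.

Section 4 treats logistic regression. There we compare excess risk with excess risk, at the price of a factor $\ln n$. We prove a nearly matching lower bound for filters with bounded memory, and show that the EKF has no such guarantee.

Several ingredients have precedents. Discarding stale constraints is an idea from cutting-plane methods (Atkinson and Vaidya, 1995), which now run at quadratic cost per cut (Jiang et al., 2020; see also arXiv:2612.37288). Keeping their linear part recalls aggregation in bundle methods (Kiwiel, 1983). Expectation propagation removes Gaussian factors (Minka, 2001), and incremental smoothers relinearize beyond a threshold (Kaess et al., 2012). We also use bounded transforms of likelihood ratios (Baraud et al., 2017), sampled rank-one updates (Cohen et al., 2016), covariance inflation (Anderson and Anderson, 1999) and a variational lower bound on information (Barber and Agakov, 2003).

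## 2 Definitions and assumptions

The states are
$$\theta_1=\hat\theta_1+P_1^{1/2}\xi_1,\qquad \theta_{t+1}=K_t\theta_t+Q_t^{1/2}\xi_{t+1}.$$
The vector $\hat\theta_1$ and the matrices $P_1\succ0$, $K_t$ and $Q_t\succcurlyeq0$ are deterministic and known, with $K_tK_t^T+Q_t\succ0$. Write $\xi=(\xi_t)_t$ and
$$\kappa_n=\mathrm{KL}\big(\mathcal L(\xi_1,\dots,\xi_n)\,\|\,\mathcal N(0,I_{nd})\big).$$
The model is *well-specified* when the $\xi_t$ are independent standard Gaussian vectors. Then $\kappa_n=0$.

At step $t$ the filter sees $X_t$, predicts, sees $y_t\in\mathcal Y\subset\mathbb R$ and draws a bit $B_t$. Let $\mathcal F_t$ be generated by $(X_s,y_s,B_s)_{s\le t}$.

**Assumption 1.** Given $\mathcal F_{t-1}$, the regressor $X_t$ is independent of $\xi$. Given $(\xi,\mathcal F_{t-1},X_t)$, the observation $y_t$ has density $p_t=p(\cdot\mid\theta_t^TX_t)$ with respect to a fixed measure on $\mathcal Y$.

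The regressors may thus be unbounded, and chosen by an adversary who sees the past.

**Assumption 2.** The function $p(y\mid u)$ is positive and log-concave in $u\in\mathbb R$. For $u<u'$, the ratio $p(y\mid u')/p(y\mid u)$ is nondecreasing in $y$.

This covers every canonical model $p(y\mid u)=\exp((yu-b(u))/a)$ with $a>0$ and $b$ finite on $\mathbb R$, including linear, logistic and Poisson regression. It also covers $y=u+\varepsilon$ for noise with a positive log-concave density, and the quantized or censored versions of that model, such as probit and Tobit regression.

The *cumulative excess risk* of predictive densities $q=(q_t)$ is
$$\mathcal R_n(q)=\sum_{t=1}^n\mathbb E\,\mathrm{KL}(p_t\|q_t).$$
It is minimized by the law of $y_t$ given $(\mathcal F_{t-1},X_t)$, which is the prediction of the optimal filter on the same data stream. We denote the minimum by $\mathcal R_n^*$. The squared Hellinger distance is $h^2(f,f')=1-\int\sqrt{ff'}$.

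For $m\in\mathbb R$ and $w>0$, write $f_z=p(\cdot\mid m+wz)$ and define
$$g=\frac{f_1-f_{-1}}{f_1+f_{-1}},\qquad \Delta=\int g^2\,\frac{f_1+f_{-1}}2.\tag{1}$$
The function $g$ is a saturated innovation. In a canonical model,
$$g(y)=\tanh\frac{2wy-b(m+w)+b(m-w)}{2a},$$
which for small $w$ is close to $w$ times the EKF innovation $(y-b'(m))/a$.

Throughout the paper,
$$\eta=2^{-16},\qquad v=2^{-10},\qquad r=2^7,\qquad \Lambda_t=5dt^6.$$
The filter carries a set $\mathcal A$ of *active* past times. It also carries the mean $M$ and covariance $\Sigma$ of a working Gaussian vector $(\theta,(z_i)_{i\in\mathcal A})$. We write $M_i$, $\Sigma_{ii}$ and $\Sigma_i$ for the mean, variance and covariance column of $z_i$. The $\theta$-blocks of $M$ and $\Sigma$ at the start of step $t$ are $\hat\theta_t$ and $P_t$.

**Algorithm 1: Retracting Kalman Filter**

1. *Initialization:* $M=\hat\theta_1$, $\Sigma=P_1$, $\mathcal A=\emptyset$, $k=0$.
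2. *Iteration:* for $t=1,2,\dots$
   - **(a)** Set $m_t=\hat\theta_t^TX_t$ and predict $\hat p_t=p(\cdot\mid m_t)$. Set $w_t=(\eta X_t^TP_tX_t)^{1/2}$ and append $z_t=(\theta^TX_t-m_t)/w_t$ to the working vector.
   - **(b)** Compute $g_t=g(y_t)$ and $\Delta_t$ from (1) at $(m_t,w_t)$. Draw $B_t\sim\mathrm{Bernoulli}((g_t^2+\Delta_t)/3)$.
   - **(c)** If $B_t=1$, add $t$ to $\mathcal A$, increase $k$ by one and set $\Sigma\leftarrow\Sigma-\frac{\eta v}{1+\eta v\Sigma_{tt}}\Sigma_t\Sigma_t^T$. Then, in either case, set $M\leftarrow M+\eta g_t\Sigma_t$.
   - **(d)** *Retraction.* For each $i\in\mathcal A$ with $|M_i|>r$, in turn, set $\Sigma\leftarrow\Sigma+\frac{\eta v}{1-\eta v\Sigma_{ii}}\Sigma_i\Sigma_i^T$ and remove $i$ from $\mathcal A$. Delete the coordinates $z_i$ with $i\notin\mathcal A$.
   - **(e)** Replace $\theta$ in the working vector by $K_t\theta$ plus independent $\mathcal N(0,Q_t)$ noise. Call its covariance $P_{t+1}^-$.
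   - **(f)** *Restart.* If $2\eta k\ge d\ln\Lambda_{t+1}$, delete all the $z_i$ and set $\Sigma=\Lambda_{t+1}P_{t+1}^-$, $\mathcal A=\emptyset$, $k=0$.

If $X_t=0$, the filter predicts $p(\cdot\mid0)$, sets $z_t=g_t=B_t=0$ and goes to (e).

Put $L=\ln(2dn)$. Up to time $n$ the working vector has dimension $O(dL)$, so the memory is $O(d^2L^2)$ real numbers. Suppose $K_t$ has $O(d)$ nonzero entries, as for a random walk. A step then costs $O(d^2L)$ operations, apart from the rank-one updates of $\Sigma$. These cost $O(d^2L^2)$ each, and there are at most $2\sum_tB_t\le2n$ of them. A dense $K_t$ adds $O(d^3L)$ per step, against $O(d^3)$ for the EKF. Each step also evaluates (1) once. One may replace $\Delta_t$ by $g(y')^2$, with $y'$ drawn from $(f_1+f_{-1})/2$, without changing the law of $B_t$.

## 3 The algorithm against the optimal filter

### 3.1 Main result

**Theorem 1.** *Under Assumptions 1 and 2, the RKF satisfies, for every $n\ge1$,*
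$$\sum_{t=1}^n\mathbb E\,h^2(p_t,\hat p_t)+\sum_{t=1}^n\mathbb E B_t\ \le\ 2^{17}\big(\mathcal R_n^*+2\kappa_n+1\big).$$

The constant does not depend on the dimension, the horizon, the dynamics, the regressors or the observation model. In a well-specified model, any rate achieved by any filter in excess risk is therefore achieved by the RKF in squared Hellinger risk. This includes logarithmic rates for static states, small linear rates for slowly moving states, and the rates in between. The second sum shows that the expected number of rank-one updates obeys the same bound.

The two sides use different losses. One always has $2h^2\le\mathrm{KL}$, and the two are comparable when the likelihood ratio is bounded. Section 4 examines the gap.

The next two subsections state the intermediate results. Their proofs and that of Theorem 1 are in Appendix A.

### 3.2 What retraction earns: a pathwise analysis

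We call $t$ a *restart time* if (f) is triggered at step $t-1$. The restart times divide the steps into *epochs*. For a candidate state $\vartheta$, define
$$z_s(\vartheta)=\frac{\vartheta^TX_s-m_s}{w_s},\qquad \ell_s(\vartheta)=\frac{g_s^2}2-g_sz_s(\vartheta)+\frac{B_s}4|z_s(\vartheta)|.$$
The surrogate loss $\ell_s$ appears only in the analysis.

Fix a realization of the data. Suppose that an epoch starts at $\tau$ and contains the steps $\tau,\dots,t-1$, and consider the algorithm just before (f) at step $t-1$. Parametrize trajectories by $x=(x_\tau,\dots,x_t)$ through
$$\vartheta_\tau(x)=\hat\theta_\tau+P_\tau^{1/2}x_\tau,\qquad\vartheta_{s+1}(x)=K_s\vartheta_s(x)+Q_s^{1/2}x_{s+1}.$$
Let $c_s$ be the gradient of the affine function $x\mapsto z_s(\vartheta_s(x))$. Let $\mathcal D$ be the set of times retracted during the epoch, so that $k=|\mathcal A|+|\mathcal D|$. Set
$$S_t(x)=\sum_{s=\tau}^{t-1}\ell_s(\vartheta_s(x)),\qquad H=I+\eta v\sum_{i\in\mathcal A}c_ic_i^T.$$
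We use the Huber function
$$\psi(u)=\min_{a\in\mathbb R}\Big(\frac{|u+a|}8+\frac{va^2}2\Big)=\begin{cases}vu^2/2,&|u|\le r,\\ |u|/8-8,&|u|>r.\end{cases}$$

**Lemma 2.** *There is a vector $\hat x$ with $\|\hat x\|\le t\sqrt\eta$ such that $\vartheta_t$ maps $\mathcal N(\hat x,H^{-1})$ to $\mathcal N(\hat\theta_t,P_t^-)$ and, for every $x$,*
$$S_t(x)\ge8|\mathcal D|+\sum_{i\in\mathcal A}\psi\big(c_i^T(x-\hat x)\big)+\frac{\|x-\hat x\|^2-\|x\|^2}{2\eta}.$$

A retraction loses precision, but it earns the constant $8$ along every trajectory. An observation that stays active earns as much after integration, as the next lemma shows. Let $\varphi$ be the standard Gaussian density.

**Lemma 3.** *The measure $\exp(8\eta k-\eta S_t(x))\,\varphi(x)\,dx$ has mass at most $1$. Its image under $\vartheta_t$ has a density bounded by $\det(2\pi P_t^-)^{-1/2}$.*

Every step with $B_s=1$ is thus progress, whether or not it is later retracted.

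### 3.3 From pathwise to stochastic: the cumulative risk

Assumption 2 is used only in the following inequality, which holds at every scale $w$.

**Lemma 4.** *In the notation of (1), let $\mathbb E_z$ be expectation under $f_z$ and let $\gamma=(\mathbb E_zg^2+\Delta)/3$. For every $z\in\mathbb R$,*
$$z\,\mathbb E_zg+6\gamma\ \ge\ \max\big(h^2(f_z,f_0),\ (|z|+2)\gamma\big).$$

Restarts keep the memory small. We need to know that the inflated covariance covers the true state. Let $\mathcal T_n$ be the set of restart times in $\{2,\dots,n\}$.

**Lemma 5.** *If $\kappa_n<\infty$, then $\mathbb E\,z_t(\theta_t)^2<\infty$ for $t\le n$, and*
$$\mathbb E\sum_{\tau\in\mathcal T_n}\|\theta_\tau-\hat\theta_\tau\|_{P_\tau^{-1}}^2\le1+\kappa_n.$$

To prove Theorem 1, we chain the measures of Lemma 3 into one sub-probability measure on trajectories. Its expected log-density at the true trajectory, relative to the Gaussian prior, is at most $\mathcal R_n^*+\kappa_n$. Lemmas 4 and 5 bound the same quantity from below by the risk of the RKF.

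## 4 Logistic setting

Here $\mathcal Y=\{0,1\}$ and $p(1\mid u)=\sigma(u)=1/(1+e^{-u})$, possibly with a known intercept added to $u$. The proofs are in Appendix B.

### 4.1 The excess risk

The following bound holds for any finite $\mathcal Y$.

**Corollary 6.** *Let $\tilde p_t=(1-\epsilon_t)\hat p_t+\epsilon_t/|\mathcal Y|$ with $\epsilon_t=(t+1)^{-2}$. Under Assumptions 1 and 2, for every $n\ge1$,*
$$\mathcal R_n(\tilde p)\le2^{19}\big(2+\ln(|\mathcal Y|(n+1)^2)\big)\big(\mathcal R_n^*+2\kappa_n+1\big).$$

For example, take a static state with prior $\mathcal N(0,\lambda I)$ and $\|X_t\|\le D_X$. Averaging the regret bound of Kakade and Ng (2005) over the prior gives
$$\mathcal R_n^*\le\frac d2+\frac d2\ln\Big(1+\frac{n\lambda D_X^2}{4d}\Big).$$
Our bounds then contain no exponential factor and no convergence time. They do not subsume the bounds of de Vilmarest and Wintenberger, which hold with high probability and allow a misspecified observation model.

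The logarithm in Corollary 6 reflects a real obstacle. A *$J$-bit filter* keeps a memory $W_t\in\{0,1\}^J$. It predicts from $(t,W_t,X_t)$ and computes $W_{t+1}$ from $(t,W_t,X_t,y_t)$. It may know the model and use fresh randomness and unlimited computation.

**Theorem 7.** *There are constants $c,J_0>0$ with the following property. For $J\ge J_0$ and $n\ge J^{10}$, there is a well-specified dynamic logistic model with a known intercept and $d=O(\ln J)$ in which every $J$-bit filter $q$ satisfies*
$$\mathcal R_n(q)\ge c\,\frac{\ln n}{\ln J}\,(\mathcal R_n^*+1).$$

With a number of bits polynomial in $d$ and $\ln n$, a factor of order $\ln n/\ln\ln n$ is therefore necessary. This is why Theorem 1 is stated in Hellinger distance. Note that Theorem 7 counts bits, whereas we analyse the RKF in exact arithmetic.

### 4.2 Comparison with the Extended Kalman Filter

For a static state, the EKF is
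$$P_{t+1}^{-1}=P_t^{-1}+\sigma'(\hat\theta_t^TX_t)X_tX_t^T,\qquad\hat\theta_{t+1}=\hat\theta_t+P_{t+1}\big(y_t-\sigma(\hat\theta_t^TX_t)\big)X_t.$$

**Proposition 8.** *Let $d=1$, $\theta_t=\theta\sim\mathcal N(0,1)$ and $n\ge12$. Take $X_1=n$ and $X_2=\dots=X_n=1$. Then $\mathcal R_n^*\le\ln(2n)$. The EKF started from the true prior has expected cumulative squared Hellinger risk at least $cn$, for a universal $c>0$.*

The first observation reveals little more than the sign of $\theta$, yet the EKF credits it with a precision of order $n^2$ and never revises that credit.

## 5 Conclusion

A Kalman recursion can match the optimal filter up to a universal factor, in the sense of Theorem 1, across dynamic generalized linear models. No local phase and no stability property are needed. The EKF itself does not have this guarantee.

Our constants were chosen to keep the proofs short and are far too conservative for practice; we report no experiments. The bounds are in expectation, concern prediction, and assume that the dynamics and the observation model are known. High-probability bounds and multinomial observations are natural next steps.

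## Organization of the Appendix

Appendix A proves Lemmas 2 to 5 and Theorem 1. Appendix B proves the results of Section 4. We use three classical facts.

- *Prékopa's theorem:* linear images of log-concave measures are log-concave.
- *Chebyshev's association inequality:* a nondecreasing and a nonincreasing function of one real random variable have nonpositive covariance.
- *The Donsker–Varadhan inequality:* $\int F\,d\mu\le\mathrm{KL}(\mu\|\pi)+\ln\int e^Fd\pi$.

## A Proofs of Section 3

### A.1 Proofs of Section 3.2

**Proof of Lemma 2.** Abbreviate $z_s(\vartheta_s(x))$ to $z_s(x)$. Start the epoch with $\hat x=0$ and $H=I$, and update them along with the algorithm:

- At (c) of step $s$, add $\eta vB_sc_sc_s^T$ to $H$, then add $\eta g_sH^{-1}c_s$ to $\hat x$.
- When $i$ is retracted, subtract $\eta vc_ic_i^T$ from $H$.

By induction, the working vector has the law of the corresponding affine functions of $x\sim\mathcal N(\hat x,H^{-1})$. For (c) and (d) this is the Sherman–Morrison formula. The denominator in (d) is positive because $H\succcurlyeq I$ after the subtraction. For (e), no $c_i$ with $i\le s$ involves the block $x_{s+1}$, so that block is still standard Gaussian and independent of the earlier ones. This proves the claim on $\vartheta_t$. Since $K_sK_s^T+Q_s\succ0$, it also shows that all $P_s$ and $P_s^-$ are positive definite.

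Just before (c) we have $z_s(\hat x)=0$ and $c_s^TH^{-1}c_s=1/\eta$. After the update of $H$,
$$\|H^{-1}c_s\|^2\le c_s^TH^{-1}c_s\le1/\eta,\qquad c_i^TH^{-1}c_i\le1/(\eta v)\quad(i\in\mathcal A).$$
As $|g_s|\le1$, one step moves $\hat x$ by at most $\sqrt\eta$. By Cauchy–Schwarz, it moves each active $z_i(\hat x)$ by at most $v^{-1/2}\le r$.

For $i\in\mathcal A$, let $a_i$ be the current value of $z_i(\hat x)$. For $i\in\mathcal D$, let it be the value at retraction. After (d),
$$|a_i|\le r\quad(i\in\mathcal A),\qquad r<|a_i|\le2r\quad(i\in\mathcal D).$$
Let $T_i(z)=v(a_iz-a_i^2/2)$ be the tangent to $vz^2/2$ at $a_i$. Summing over the steps processed so far, define
$$V(x)=\frac{\|x\|^2}{2\eta}-\sum_sg_sz_s(x)+\frac v2\sum_{i\in\mathcal A}z_i(x)^2+\sum_{i\in\mathcal D}T_i(z_i(x)).$$
This quadratic function has Hessian $H/\eta$, and we claim that its minimizer is $\hat x$. Indeed, (c) adds a function that vanishes at $\hat x$ with gradient $-g_sc_s$. This moves the minimizer by $\eta g_sH^{-1}c_s$ and lowers the minimum by $\eta g_s^2c_s^TH^{-1}c_s/2\le g_s^2/2$. A retraction replaces a square by its tangent at the minimizer, which changes neither the minimizer nor the minimum. Hence $V(\hat x)\ge-\sum_sg_s^2/2$.

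Now replace the remaining squares by their tangents as well. The Hessian becomes $I/\eta$, so
$$\frac{\|x\|^2}{2\eta}-\sum_sg_sz_s(x)+\sum_{i\in\mathcal A\cup\mathcal D}T_i(z_i(x))=V(\hat x)+\frac{\|x-\hat x\|^2}{2\eta}.$$
It follows that
$$S_t(x)\ge\frac{\|x-\hat x\|^2-\|x\|^2}{2\eta}+\sum_{i\in\mathcal A\cup\mathcal D}\Big(\frac{|z_i(x)|}4-T_i(z_i(x))\Big).$$
For $i\in\mathcal D$ we have $v|a_i|\le1/4$, so the summand is at least $vr^2/2=8$. For $i\in\mathcal A$ we have $v|a_i|\le1/8$, so it is at least
$$\frac{|z_i(x)|}8+\frac{va_i^2}2\ge\psi(z_i(x)-a_i)=\psi\big(c_i^T(x-\hat x)\big).\qquad\blacksquare$$

**Proof of Lemma 3.** For $\mathcal I\subset\mathcal A$, write
$$\varphi(x)\exp\Big(-\eta\sum_{i\in\mathcal I}\psi(c_i^Tx)\Big)dx=Z_{\mathcal I}\,\nu_{\mathcal I}(dx),\qquad H_{\mathcal I}=I+\eta v\sum_{i\in\mathcal I}c_ic_i^T,$$
where $\nu_{\mathcal I}$ is a probability measure. By Lemma 2, the measure in the statement is at most $e^{8\eta|\mathcal A|}Z_{\mathcal A}$ times the translate of $\nu_{\mathcal A}$ by $\hat x$.

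*Marginals of $\nu_{\mathcal I}$.* The function $vu^2/2-\psi(u)$ is even and convex. Hence so is the density $\chi$ of $\nu_{\mathcal I}$ with respect to $\mathcal N(0,H_{\mathcal I}^{-1})$. Let $A$ be a surjective linear map and put $\Gamma=AH_{\mathcal I}^{-1}A^T$. Under that Gaussian law,
$$x=H_{\mathcal I}^{-1}A^T\Gamma^{-1}Ax+x',$$
with $x'$ centered Gaussian and independent of $Ax$. The image of $\nu_{\mathcal I}$ under $A$ therefore has density
$$\bar\chi(u)=\mathbb E\,\chi(H_{\mathcal I}^{-1}A^T\Gamma^{-1}u+x')$$
with respect to $\mathcal N(0,\Gamma)$. This function is even and convex with mean $1$, so $\bar\chi(0)\le1$.

The Lebesgue density of the image is even and, by Prékopa's theorem, log-concave. It is thus maximal at $0$, where it is at most $\det(2\pi\Gamma)^{-1/2}$. Taking $\mathcal I=\mathcal A$, and for $A$ the linear part of $\vartheta_t$, gives $\Gamma=P_t^-$. Both claims will follow once we show that $Z_{\mathcal A}\le e^{-8\eta|\mathcal A|}$.

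*The mass.* Take $j\in\mathcal A$, $\mathcal I=\{i\in\mathcal A:i<j\}$ and $A=c_j^T$. All elements of $\mathcal I$ were active at the start of step $j$, when $c_j^TH^{-1}c_j$ was equal to $1/\eta$. Hence $\Gamma\ge1/\eta=256^2$.

The function $\bar\chi(u)$ is nondecreasing in $|u|$, while $e^{-\eta\psi(u)}$ is nonincreasing in $|u|$. With $G\sim\mathcal N(0,1)$, the association inequality gives
$$\frac{Z_{\mathcal I\cup\{j\}}}{Z_{\mathcal I}}\le\mathbb E\,e^{-\eta\psi(\sqrt\Gamma G)}\le\mathbb E\,e^{-\eta\psi(256G)}.$$
Now $\psi(256G)\ge U:=8\cdot\mathbf 1_{|G|\ge1/2}+16\cdot\mathbf 1_{|G|\ge1}$, and $\mathbb EU\ge8(0.61)+16(0.31)>9$. The ratio is therefore at most $1-9\eta+288\eta^2\le e^{-8\eta}$. Multiplying over $j\in\mathcal A$ concludes the proof. $\blacksquare$

### A.2 Proofs of Section 3.3

**Proof of Lemma 4.** Reversing the signs of $z$, $g$ and $y$ if necessary, we assume $z\ge0$. Put $\mu=\mathbb E_zg$. From (1),
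$$\mathbb E_{\pm1}g=\pm\Delta,\qquad\mathbb E_1g^2\le2\Delta.$$
By Assumption 2, $g$ is nondecreasing in $y$ and the laws $f_z$ are stochastically increasing in $z$. Thus $\mathbb E_zF(g)$ is nondecreasing in $z$ for every nondecreasing $F$ on $[-1,1]$.

Let $\alpha(a,b)=\int\sqrt{f_af_b}$. For $a\le b\le c$, the association inequality gives
$$\alpha(a,c)=\mathbb E_b\Big[\sqrt{f_a/f_b}\,\sqrt{f_c/f_b}\Big]\le\alpha(a,b)\,\alpha(b,c).$$
Since $\alpha\le1$, the affinity $\alpha$ can only increase when the interval shrinks.

*Case $z\ge1$.* Taking $F(g)=g$ and $F(g)=2g-g^2$ gives $\mu\ge\Delta$ and $2\mu\ge\mathbb E_zg^2$. Hence $\mu\ge\gamma$ and $z\mu+6\gamma\ge(z+2)\gamma$.

Let $\lambda=(z+1)/2\in[1,z]$. Log-concavity gives $f_z/f_{-1}\le(f_1/f_{-1})^\lambda$. Therefore
$$\sqrt{\frac{f_{-1}}{f_z}}\ge\Big(\frac{1-g}{1+g}\Big)^{\lambda/2}\ge(1-g)^\lambda\ge1-\lambda g.$$
Integrating against $f_z$, we obtain
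$$h^2(f_z,f_0)\le1-\alpha(-1,z)\le\lambda\mu\le z\mu.\tag{2}$$

*Case $z\le1$.* Here $|\mu|\le\Delta\le3\gamma$, so $z\mu+6\gamma\ge3\gamma\ge(z+2)\gamma$. Moreover, (2) at $z=1$ gives $h^2(f_z,f_0)\le1-\alpha(-1,1)\le\Delta\le3\gamma$. $\blacksquare$

Let $\mathbb E^s$ denote expectation given $(\xi,\mathcal F_{s-1},X_s)$. Write $z=z_s(\theta_s)$ and $\gamma_s=\mathbb E^sB_s\le2/3$. Then $p_s=f_z$, $\hat p_s=f_0$ and $\mathbb E^sg_s^2\le3\gamma_s$. We apply Lemma 4, first with the second term of the maximum and then with the average of its two terms:
$$\mathbb E^s\ell_s(\theta_s)\le\tfrac{11}2\gamma_s-\tfrac34\gamma_s|z|,\tag{3}$$
$$\mathbb E^s\ell_s(\theta_s)\le\tfrac{13}2\gamma_s-\tfrac12h^2(p_s,\hat p_s).\tag{4}$$
Since $\sqrt3+1/4\le2$, Minkowski's inequality also gives
$$\mathbb E^s\ell_s(\theta_s)^2\le\big(\tfrac12+2\sqrt{\gamma_s}\,|z|\big)^2\le\tfrac34+6\gamma_sz^2.\tag{5}$$
These inequalities hold trivially when $X_s=0$.

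**Proof of Lemma 5.** Fix $\tau\le t\le n$. Condition on $(\xi,\mathcal F_{\tau-1})$, on the event that an epoch starts at $\tau$. The true trajectory has the parameter
$$\zeta=\big(P_\tau^{-1/2}(\theta_\tau-\hat\theta_\tau),\xi_{\tau+1},\dots,\xi_t\big),$$
which is fixed by the conditioning. Let $e_\tau=\|\theta_\tau-\hat\theta_\tau\|_{P_\tau^{-1}}$ and, for $s>\tau$, let $e_s=\|\theta_s-\hat\theta_s\|_{(P_s^-)^{-1}}$.

Suppose that $\tau<s\le t$ and that the steps $\tau,\dots,s-1$ belong to the epoch. Apply Lemma 2 at time $s$ to the first $s-\tau+1$ blocks $\zeta'$ of $\zeta$. Its first claim gives
$$e_s\le\|\zeta'-\hat x\|_H\le\|\zeta\|+t\sqrt\eta+\sqrt{\eta v}\sum_{i\in\mathcal A}|c_i^T(\zeta'-\hat x)|.$$
Its second claim, together with $\psi(u)\ge|u|/8-8$, gives
$$\frac18\sum_{i\in\mathcal A}|c_i^T(\zeta'-\hat x)|\le S_s(\zeta')+\frac{t\|\zeta\|}{\sqrt\eta}+8t.$$
As $8\sqrt v=1/4$, we deduce
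$$\frac{4e_s}{\sqrt\eta}\le Y_s:=\frac{5t\|\zeta\|}{\sqrt\eta}+12t+\sum_{j=\tau}^{s-1}\ell_j(\theta_j).\tag{6}$$
This also holds at $s=\tau$. We keep $Y$ constant once the epoch has ended, so that it is always nonnegative.

If step $s$ belongs to the epoch, then $|z_s(\theta_s)|\le e_s/\sqrt\eta\le Y_s/4$. By (3) and (5),
$$\mathbb E^sY_{s+1}^2\le Y_s^2+\big(8Y_s-6\gamma_sz^2\big)+\big(\tfrac34+6\gamma_sz^2\big)\le(Y_s+4)^2.$$
By Minkowski's inequality, the conditional $L^2$ norm of $Y_t$ is at most $Y_\tau+4t$. With (6), this yields
$$\mathbb E\big[e_t^2\,\mathbf 1\{\tau,\dots,t-1\text{ are in the epoch}\}\mid\xi,\mathcal F_{\tau-1}\big]\le t^2\Big(\frac54\|\zeta\|+\frac1{64}\Big)^2\le2t^2(\|\zeta\|^2+1).\tag{7}$$

The Donsker–Varadhan inequality applied to $\frac14\sum_{s\le t}\|\xi_s\|^2$ gives $\sum_{s\le t}\mathbb E\|\xi_s\|^2\le2dt+4\kappa_n$. Let
$$\rho_t=\mathbb E\big[\mathbf 1\{t\in\mathcal T_n\}\,\|\theta_t-\hat\theta_t\|^2_{P_t^{-1}}\big].$$
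At a restart time, $P_t=\Lambda_tP_t^-$. Summing (7) over the possible starts $\tau<t$, we get, for $t\ge2$,
$$\rho_t\le\frac{2t^2}{5dt^6}\Big(\sum_{\tau=2}^{t-1}\rho_\tau+(t-1)(2dt+4\kappa_n+1)\Big)\le\frac2{5dt^4}\Big(\sum_{\tau=2}^{t-1}\rho_\tau+2dt^2(1+\kappa_n)\Big).$$
If $\sum_{\tau=2}^{t-1}\rho_\tau\le1+\kappa_n$, then $dt^2\ge4$ gives $\rho_t\le(1+\kappa_n)/t^2$. Since $\sum_{t\ge2}t^{-2}<1$, the stated bound follows by induction. Finally, $\mathbb E\,z_t(\theta_t)^2<\infty$ follows by summing (7) over $\tau\le t$. $\blacksquare$

### A.3 Proof of Theorem 1

We may assume that $\mathcal R_n^*$ and $\kappa_n$ are finite. Let $\pi$ be the law that $\theta_{1:n}$ would have under standard Gaussian noise. For fixed data, define a function of the trajectory $\vartheta=(\vartheta_1,\dots,\vartheta_n)$ by
$$F(\vartheta)=\eta\sum_{t=1}^n\big(8B_t-\ell_t(\vartheta_t)\big)-\frac12\sum_{\tau\in\mathcal T_n}\Big(d\ln\Lambda_\tau+\|\vartheta_\tau-\hat\theta_\tau\|^2_{P_\tau^{-1}}\Big).$$

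*Normalization.* We claim that $\int e^Fd\pi\le1$. The law $\pi$ is Markov, so we can integrate one epoch at a time.

Suppose that an epoch starts at $\tau$. Weight $\pi$ by the factors of $e^F$ belonging to the steps before $\tau$ and to the restarts up to $\tau$. Assume that the marginal of $\vartheta_\tau$ under this measure is at most $\mathcal N(\hat\theta_\tau,P_\tau)$, as is the case for $\tau=1$.

Let $t\le n$ be the next restart time, and include the factors of the steps $\tau,\dots,t-1$. By Lemma 3, the marginal density of $\vartheta_t$ is then at most $\det(2\pi P_t^-)^{-1/2}$. Multiplying this bound by the restart factor
$$\Lambda_t^{-d/2}\exp\big(-\tfrac12\|\vartheta_t-\hat\theta_t\|^2_{P_t^{-1}}\big)$$
gives exactly the density of $\mathcal N(\hat\theta_t,P_t)$. This continues the induction. For the last epoch, the mass bound of Lemma 3 with $t=n+1$ proves the claim.

*Upper bound.* Apply the Donsker–Varadhan inequality conditionally on $\mathcal F_n$, and take expectations:
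$$\mathbb EF(\theta_{1:n})\le\mathbb E\,\mathrm{KL}\big(\mathcal L(\theta_{1:n}\mid\mathcal F_n)\,\|\,\pi\big)=I(\theta_{1:n};\mathcal F_n)+\mathrm{KL}\big(\mathcal L(\theta_{1:n})\,\|\,\pi\big).$$
Here $I$ is mutual information. The last term is at most $\kappa_n$ by data processing. Given the data that precede them, $X_t$ and $B_t$ are independent of the states. The chain rule therefore gives
$$I(\theta_{1:n};\mathcal F_n)=\sum_{t=1}^nI(\theta_{1:n};y_t\mid\mathcal F_{t-1},X_t)=\mathcal R_n^*.$$

*Lower bound.* The restart rule ensures that $\frac d2\sum_{\tau\in\mathcal T_n}\ln\Lambda_\tau\le\eta\sum_{t\le n}B_t$. All terms of $F(\theta_{1:n})$ are integrable by Lemma 5. That lemma and (4) give
$$\mathbb EF(\theta_{1:n})\ge\eta\sum_{t=1}^n\mathbb E\big[7B_t-\ell_t(\theta_t)\big]-\frac{1+\kappa_n}2\ge\frac\eta2\sum_{t=1}^n\mathbb E\big[h^2(p_t,\hat p_t)+B_t\big]-\frac{1+\kappa_n}2.$$
Comparing the two bounds and using $2/\eta=2^{17}$ proves the theorem. $\blacksquare$

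## B Proofs of Section 4

### B.1 Proof of Corollary 6

If $f/f'\le V$, then $\mathrm{KL}(f\|f')\le2(2+\ln V)\,h^2(f,f')$ (Yang and Barron, 1998, Lemma 4). We apply this to $p_t$ and $\tilde p_t$ with $V=|\mathcal Y|(n+1)^2$. By convexity, $h^2(p_t,\tilde p_t)\le h^2(p_t,\hat p_t)+\epsilon_t$. Since $\sum_t\epsilon_t\le1$, Theorem 1 gives the result. $\blacksquare$

### B.2 Proof of Theorem 7

The idea is that a filter with little memory cannot tell a new regressor from one it has already seen. We first use noiseless labels, and write $\mathrm{Ent}$ for Shannon entropy.

*Construction.* Put $N=256J$, $\delta=N^{-4}$, $T=\lfloor\sqrt n\rfloor$ and $\epsilon=N/T$. Choose unit vectors $u_{i,b}$, for $i\le N$ and $b\in\{0,1\}$, with pairwise inner products at most $1/2$. Normalized random sign vectors provide such a family in dimension $O(\ln N)$.

For $\theta\sim\mathcal N(0,I)$, choose $\beta$ so that each event $E_{i,b}=\{\theta^Tu_{i,b}>\beta\}$ has probability $\delta$. The sum of two of the vectors has squared norm at most $3$. Two given events therefore occur together with probability at most $e^{-2\beta^2/3}=\delta^{4/3+o(1)}$. For large $J$, it follows that:

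- each event occurs alone with probability at least $\delta/2$;
- none of them occurs with probability at least $1/2$.

Divide time into $R=\lfloor n/(N+T)\rfloor$ independent blocks, and use zero regressors on the remaining steps. Each block has a fresh state $\theta$, obtained with $(K,Q)=(0,I)$ between blocks and $(K,Q)=(I,0)$ within them. Each block also has a uniform string $s\in\{0,1\}^N$, independent of the states.

The first $N$ regressors of a block are the vectors $u_{i,s_i}$. At each of the next $T$ steps we draw, independently, a uniform index $i$ and a bit $\omega\sim\mathrm{Bernoulli}(\epsilon)$, and present $u_{i,s_i\oplus\omega}$. The label of $u_{i,b}$ is $\mathbf 1_{E_{i,b}}$. Given the regressors, the labels of a block are determined by $2N$ indicators of mean $\delta$. Hence
$$\mathrm{Ent}(y_{1:n}\mid X_{1:n})\le2RN\delta\ln(e/\delta).\tag{8}$$

*One step of a $J$-bit filter.* Fix one of the last $T$ steps $t$ of a block, with draws $(i,\omega)$. Let $G$ be the event that all earlier labels of the block are $0$, so that $\mathbb P(G)\ge1/2$. On $G$, the label $y_t=1$ requires $\omega=1$.

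Both $G$ and $y_t=1$ hold if $\omega=1$, the presented vector is new in the block, and its event occurs alone. Thus
$$\mathbb P(G,\ y_t=1)\ge\epsilon\,(1-1/T)^T\,\delta/2\ge\epsilon\delta/8.$$

Call an index $j$ *known* to a memory value $W$ if $\mathbb P(s_j=1\mid W_t=W,G)\notin[1/4,3/4]$. Under $\mathbb P(\cdot\mid G)$, the string $s$ has entropy at least $(N-1)\ln2$. Its entropy given $W_t$ is therefore at least $(N-1-J)\ln2\ge N\ln2-J$. A known bit has entropy at most $\ln2-1/8$. By subadditivity, the expected number of known indices given $G$ is at most $8J$. Since $i$ is uniform and independent of the past,
$$\mathbb P(G,\ i\text{ known to }W_t)\le8J/N=1/32.$$

Let $W^0$ be the memory that the filter would hold had all earlier labels of the block been $0$. It equals $W_t$ on $G$. The tuple formed by $W^0$, $s$ and the regressors is independent of the current $\theta$, and $G$ has probability at least $1/2$ given that tuple. Consequently,
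$$\mathbb P(G,\ y_t=1,\ i\text{ known to }W_t)\le\epsilon\delta\,\mathbb P(i\text{ known to }W^0)\le2\epsilon\delta\,\mathbb P(G,\ i\text{ known to }W_t)\le\frac{\epsilon\delta}{16}.$$

If $i$ is not known, each value of $s_i\oplus\omega$ has probability at least $1/4$ given $(W_t,i,G)$. In that case
$$\mathbb P(y_t=1\mid W_t,X_t,G)\le\mathbb P(\omega=1\mid W_t,X_t,G)\le4\epsilon.$$
Keeping only the outcomes where $G$ holds, $y_t=1$ and $i$ is not known, we obtain
$$\mathrm{Ent}(y_t\mid W_t,X_t)\ge\mathrm{Ent}(y_t\mid W_t,X_t,\mathbf 1_G)\ge\frac{\epsilon\delta}{16}\ln\frac1{4\epsilon}.$$
Summing over the $RT$ such steps gives
$$\sum_{t=1}^n\mathrm{Ent}(y_t\mid W_t,X_t)\ge\frac{RN\delta}{16}\ln\frac T{4N}.\tag{9}$$

*Logistic labels.* Multiply the regressors by $\lambda$ and use the logistic model with intercept $-\lambda\beta$. In that model,
$$\mathcal R_n^*\le\mathrm{Ent}(y_{1:n}\mid X_{1:n}),\qquad\mathcal R_n(q)\ge\sum_{t=1}^n\big(\mathrm{Ent}(y_t\mid W_t,X_t)-\mathrm{Ent}(y_t\mid\theta_t,X_t)\big).$$
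As $\lambda\to\infty$, the subtracted terms vanish, and all labels agree with the noiseless ones with probability tending to $1$. The other entropies involve fixed finite alphabets. They therefore converge to those in (8) and (9), uniformly over $J$-bit filters.

For $n\ge J^{10}$ and large $J$, we have $RN\delta\ge1$, $\ln(T/(4N))\ge\frac14\ln n$ and $\ln(e/\delta)\le5\ln J$. Comparing (8) with (9), and taking $\lambda$ large enough, proves the theorem. $\blacksquare$

### B.3 Proof of Proposition 8

The statistic $(y_1,\sum_{t\ge2}y_t)$ is sufficient for $\theta$ and takes at most $2n$ values. Hence $\mathcal R_n^*=I(\theta;y_{1:n})\le\ln(2n)$.

For the EKF, $P_t\le P_2\le4/n^2$ for $t\ge2$. The first step moves the estimate by at most $2/n$, and each later step moves it by at most $4/n^2$. Thus $|\hat\theta_t|\le6/n\le1/2$ for all $t\le n$. On the event $|\theta|\ge1$, every step $t\ge2$ therefore has a squared Hellinger loss bounded below by a positive universal constant. $\blacksquare$
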